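# Depth and Activation Only Redistribute Leave-One-Out Leakage in Neural Network Gaussian Processes at the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye et al. (2024) bound the leave-one-out distinguishability (LOOD) of a neural network Gaussian process (NNGP) by the distance of its kernel from a constant. They conclude that ReLU leaks less than smooth activations. We prove lower bounds that determine how far this conclusion extends, for fully connected NNGPs at the edge of chaos with unit-norm inputs and fixed observation noise.

For i.i.d. data with a regular density on a $d$-dimensional manifold and bounded noisy labels, we prove a **conservation law**. A weighted total of leakage over sample sizes is the same, up to constants, for every depth and activation. With $n$ records and depth $n^\beta$, the ordering of ReLU and smooth activations **reverses** at $\beta=2/(d+4)$, and below this threshold ReLU leaks polynomially more.

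For arbitrary inputs in any dimension and random labels, we prove a **domination theorem**. For all large $L$, ReLU at depth $L$ leaks at least a constant times as much as a smooth activation at depth $L^2$, for every record. These are the depths at which the two kernels are comparably close to a constant.

## 1 Introduction

Can the choice of architecture make a model reveal less about its training records? Ye et al. (2024) study this question through LOOD, the divergence between a model's prediction distributions with and without one record. For a Gaussian process trained on $n$ records, whose kernel is within $h$ of a constant, they prove

$$\max_Q \mathrm{LOOD}(Q)\le A_n h+B/n. \tag{1}$$

At the edge of chaos, a network of depth $L$ has $h\asymp L^{-2}$ under ReLU and $h\asymp L^{-1}$ under smooth activations such as GeLU. They infer that smooth activations leak more, and their experiments on images agree. However, two upper bounds cannot order two architectures. It remains open whether a nearly constant kernel removes leakage or merely postpones it to larger datasets.

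We show that it postpones leakage. Our tool is a pair of upper and lower bounds whose constants do not depend on the kernel (Section 3). For noisy i.i.d. data on a $d$-dimensional manifold, they imply that the expected leakage $\mathcal L_n$ of every network at the edge of chaos satisfies

$$\sum_{n\ge 1/h}\frac1n\Big(n^{\frac{2}{d+2}}\,\mathcal L_n\Big)^{\frac{d+2}{d}}\asymp 1$$

(Section 4). A smaller $h$ moves the start of this sum, but leaves its order unchanged.

For the same data we determine leakage jointly in $n$ and $L$, up to constants for ReLU and up to a factor $n^\varepsilon$ for smooth activations (Section 5). Leakage first rises and then falls with depth. The ordering proposed by Ye et al. holds only on the deep side of $L=n^{2/(d+4)}$.

Finally, we drop the distributional assumption on the inputs and use random labels (Section 6). At matched $h$, a deep ReLU network is never more private than a smooth one, beyond a constant factor. We also show that a record's leakage at its worst depth is the same for a broad class of activations, up to a factor $O(\log n)$, provided no input is close to the record's antipode.

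All results concern exact Gaussian process posteriors, as (1) does.

## 2 Leakage and its Connections to Earlier Work

Let $D=\{(x_i,y_i)\}_{i\le n}$, and let $D'$ contain one more record $(S,y_S)$. All inputs are unit vectors. Write $f_D(Q)$ for the posterior law, on a finite query set $Q$, of a centered Gaussian process with kernel $K$ and noise variance $\sigma^2>0$.

**Definition 2.1.** Following Ye et al., let $\mathrm{LOOD}(Q)=\mathrm{KL}(f_D(Q)\,\|\,f_{D'}(Q))$. The *leakage* is $\Lambda=\sup_Q\mathrm{LOOD}(Q)$. We average it in two ways.

- *Fixed inputs.* $\mathcal L(S;D)$ is the mean of $\Lambda$ when all labels are independent uniform signs.
- *Sampled data.* $\mathcal L_n$ is the mean of $\Lambda$ when the $n+1$ records are i.i.d. The inputs have a density bounded above and below on a smooth closed submanifold of the sphere of dimension $d\ge1$. The labels satisfy $|y|\le1$ and $\mathrm{Var}(y\mid x)\ge\nu>0$.

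Constants $c,C$, and those implicit in $\asymp$, may depend on $\sigma$, on the sampling distribution if there is one, and on the activation and its parameters if one is named. They never depend on $n$ or $L$.

***Leakage of Gaussian processes.*** Maciazek (2026) proves Rényi privacy bounds for posterior sample paths, and lower bounds on worst-case datasets. Dorseuil et al. (2026) relate a record's vulnerability to its leverage. Our question is how leakage changes with the architecture when the data are held fixed.

***Leakage and learning curves.*** Leakage is governed by the posterior variance, whose average is the Gaussian process learning curve (Sollich and Halees, 2002). At fixed depth on the sphere, the ReLU exponent in Section 5 is the one predicted by the spectrum of Bietti and Bach (2021). We need estimates that are uniform in depth. The closest precedent for the conservation law is due to Di Lillo et al. (2024). They show that at the edge of chaos the prior becomes constant with depth, while the second moment of its angular spectrum stays of order one. Theorem 4.1 identifies a corresponding invariant of the posterior.

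***Deep kernels and branching processes.*** We use the representation of deep kernels by Galton–Watson processes from Liang and Tran-Bach (2020), which builds on Daniely et al. (2016). The rates $L^{-2}$ and $L^{-1}$ appear in Hayou et al. (2019). As survival probabilities they are classical (Kesten et al., 1966; Slack, 1968).

## 3 A Framework for Bounding LOOD from Both Sides

***Kernels as degree distributions.*** We consider kernels $K(x,x')=K(\langle x,x'\rangle)$ with $K(\rho)=\mathbb E\rho^Z$, where $Z$ is a random nonnegative integer. Put

$$T(m)=\Pr(Z\ge m),\qquad h=T(1),\qquad \chi=\mathbb EZ=K'(1).$$

The kernel is within $h$ of the constant $K(0)$. The number $\chi$ is the mean squared directional derivative of the prior.

Let $v$ be the posterior variance at $S$ given $D$. Let $r$ be $y_S$ minus the posterior mean there, and put $t=v/\sigma^2$. For $w\in\mathbb R^n$ define

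$$e_k(w)=\Big\|S^{\otimes k}-\sum_i w_ix_i^{\otimes k}\Big\|^2 .$$

**Lemma 3.1.**

(a) Every query set containing $S$ attains
$$\Lambda=\frac12\Big[t-\log(1+t)+\frac{r^2t}{\sigma^2(1+t)}\Big].$$
Hence $\Lambda\asymp v^2+r^2v$ and $\mathcal L(S;D)\asymp v$.

(b) $v=\min_w\{\mathbb E\,e_Z(w)+\sigma^2|w|^2\}$.

(c) For every $m\ge0$ with $T(m)>0$,
$$\frac1v\le\frac1{T(m)}+\frac1{\sigma^2}\sum_i|\langle x_i,S\rangle|^{2m}.$$

Parts (a) and (b) are standard Gaussian process calculations. Part (a) also explains why Ye et al. found no query set better than $S$ itself. Part (c) supplies the lower bounds: high-degree components of the prior are invisible to all but the closest records.

**Proposition 3.2.** For every kernel with $\chi\le1$, all integers $n,j\ge1$ and all real $m\ge1$,

$$c\Big(\frac1n+\min\Big\{T(m),\frac{m^{d/2}}n\Big\}\Big)\le\mathcal L_n\le C_j\Big(\frac{m^{d/2}}n+\tau_j(m)\Big),$$

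where $\tau_j(m)=\mathbb E\min\{1,(Z/m)^j\}$. The constants do not depend on the kernel. In particular,

$$\mathcal L_n\le C\min\{h+1/n,\ n^{-2/(d+2)}\}. \tag{2}$$

***Networks at the edge of chaos.*** Take a fully connected network with activation $\phi$, weight and bias variances $\sigma_w^2,\sigma_b^2$, and first-layer covariance $q\langle x,x'\rangle$ with $q>0$. Any first-layer bias is treated as an input coordinate. For standard Gaussians $G,G'$ with correlation $\rho$, let

$$\kappa(\rho)=q^{-1}\big(\sigma_b^2+\sigma_w^2\,\mathbb E\,\phi(\sqrt qG)\phi(\sqrt qG')\big).$$

The *edge of chaos* is the condition $\kappa(1)=\kappa'(1)=1$ (Poole et al., 2016; see Roberts et al., 2022, for GeLU). We assume it for every network below.

The normalized NNGP kernel of depth $L$ is the iterate $K_L=\kappa^{\circ L}$. By Mehler's formula, $\kappa(\rho)=\sum_ip_i\rho^i$ is a probability generating function. So the degree $Z_L$ of $K_L$ is the size of generation $L$ in a critical Galton–Watson process, and $\chi=1$ at every depth. We write $h_L$ and $T_L$ for its other parameters.

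We say that $\phi$ has *exponent* $\alpha\in(0,1]$ if $1-\kappa'(1-u)\asymp u^\alpha$ on $(0,1]$. Gaussian integration by parts gives

$$1-\kappa'(\rho)=\tfrac12\sigma_w^2\,\mathbb E\big(\phi'(\sqrt qG)-\phi'(\sqrt qG')\big)^2.$$

For ReLU and leaky ReLU this is a multiple of $\arccos\rho$, so the exponent is $1/2$. A non-affine activation with Lipschitz derivative has exponent $1$: the display gives the upper bound, and $1-\kappa'(1-u)\ge u\sum_{i\ge2}ip_i$.

We call $\phi$ *smooth* if it is not affine and has bounded derivatives of every positive order, as GeLU and tanh do. Then $\kappa^{(j)}(1)=\sigma_w^2q^{j-1}\mathbb E\phi^{(j)}(\sqrt qG)^2$ is finite for all $j\ge1$.

**Lemma 3.3.** Let $\phi$ have exponent $\alpha$, let $L\ge1$, and put $M=L^{1/\alpha}$.

(i) $h_L\asymp1/M$, and $T_L(a_0M)\ge c/M$ for some constant $a_0>0$.

(ii) If $\alpha<1$, then $T_L(m)\asymp\min\{1/M,\ Lm^{-1-\alpha}\}$ for all $m>0$.

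(iii) $a_{l,L}:=K_{L-l}'(1-h_l)\asymp(l/L)^{1+1/\alpha}$ for $1\le l\le L$.

(iv) If $\phi$ is smooth, then $\mathbb EZ_L^j\le C_jL^{j-1}$ for all integers $j\ge1$.

The proofs are in Appendix A.

## 4 Summing LOOD over Sample Sizes

Depth drives $h$ to zero but leaves $\chi$ equal to one. The next theorem shows that $h$ controls how long leakage is guaranteed to stay minimal, whereas $\chi$ controls its total afterwards.

**Theorem 4.1 (Conservation of leakage).** For every kernel with $0<\chi\le1$, we have $\mathcal L_n\asymp1/n$ for $n\le1/h$, and

$$\sum_{n\ge1/h}\frac1n\Big(n^{\frac2{d+2}}\mathcal L_n\Big)^{\frac{d+2}d}\asymp\chi .$$

The constants depend only on $\sigma$ and the data distribution.

The proof is in Appendix B. The floor $\mathcal L_n\asymp1/n$ would contribute only $O(h)$ to this sum, so a deep network at the edge of chaos must rise far above that floor at some sample sizes. The theorem needs no assumption on the exponent, so it also covers activations designed for privacy.

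In particular, *no network at the edge of chaos keeps an advantage over another*. Let $K$ and $\tilde K$ both have $\chi=1$. The sum for $\tilde K$ over all $n\ge1$ is at most $C$. Hence there is an $n\ge1/h(K)$ with $\mathcal L_n(K)\ge c\,\mathcal L_n(\tilde K)$, where $c$ depends on neither network.

***The law becomes an identity in high dimension.*** Let $\Lambda^{\rm sym}$ be the sum of the two KL divergences between $f_D(S)$ and $f_{D'}(S)$.

**Proposition 4.2.** Fix a kernel. Let the inputs be uniform on $\mathbb S^d$, let $n=\lfloor d^s\rfloor$, and draw the labels from the Gaussian process model. For non-integer $s>0$,

$$J(s):=\lim_{d\to\infty}\mathbb E\Lambda^{\rm sym}=\frac{\Pr(Z>s)}{\sigma^2},\qquad\text{so that}\qquad\int_0^\infty J(s)\,ds=\frac{\chi}{\sigma^2}.$$

The staircase shape is the familiar one of Ghorbani et al. (2021). What matters here is its area, which is exactly $1/\sigma^2$ for every network at the edge of chaos.

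For fixed $s$ and large $L$, Lemma 3.3(i) gives $J(s)\asymp h_L$ for both ReLU and GeLU. This is consistent with the image experiments of Ye et al. The area that ReLU saves at small $s$ is repaid in full at larger $s$.

## 5 Comparing Activations at Equal Depth

We now locate the sample sizes and depths at which each activation leaks.

**Theorem 5.1.** For all $n,L\ge1$, the ReLU network satisfies

$$\mathcal L_n\asymp\frac1n+\min\Big\{\frac1{L^2},\ \Big(\frac{L^d}{n^3}\Big)^{\frac1{d+3}}\Big\}.$$

For a smooth activation, put $B_{n,L}=1/n+\min\{1/L,\ L^{d/2}/n\}$. Then for every $\varepsilon>0$,

$$c\,B_{n,L}\le\mathcal L_n\le C_\varepsilon\big(1+n/L^{1+d/2}\big)^\varepsilon B_{n,L}.$$

**Corollary 5.2 (Reversal).** Give both networks depth $L=\lceil n^\beta\rceil$, and let $n\to\infty$.

- If $0\le\beta<2/(d+4)$, ReLU leaks more than the smooth activation by a factor $n^{\Omega(1)}$.
- If $2/(d+4)<\beta<1$, the smooth activation leaks more than ReLU by a factor $n^{\Omega(1)}$.

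The proofs are in Appendix C.

These results settle how far (1) can be improved on sampled data. By (2), $A_n$ can be replaced by a constant in expectation. For both kinds of activation, the resulting bound $h+1/n$ has the right order exactly when $n=O(h^{-(d+2)/2})$.

Beyond that sample size, a deeper network leaks more even though its kernel is closer to a constant. Maximizing over depth gives the same order $n^{-2/(d+2)}$ in both cases. ReLU reaches it at $L\asymp n^{1/(d+2)}$, and smooth activations at $L\asymp n^{2/(d+2)}$.

## 6 Comparing Activations on an Arbitrary Dataset

Theorem 5.1 suggests that ReLU appears more private only because it reaches a given $h$ in fewer layers. To test this, we compare ReLU at depth $L$ with a smooth activation at depth $L^2$, so that both have $h\asymp L^{-2}$. No constant in this section depends on the inputs or their dimension.

**Theorem 6.1 (Domination).** There is an absolute constant $L_0$ with the following property. For every smooth $\phi$ there is $c>0$ such that

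$$\Pr\big(Z_L^{\rm ReLU}=k\big)\ge c\,\Pr\big(Z_{L^2}^{\phi}=k\big)\qquad\text{for all }k\ge0,\ L\ge L_0 .$$

Consequently, for every $L\ge L_0$, every dataset $D$ and every record $S$,

$$v_L^{\rm ReLU}\ge c\,v_{L^2}^\phi\qquad\text{and}\qquad\mathcal L_L^{\rm ReLU}(S;D)\ge c'\,\mathcal L_{L^2}^\phi(S;D).$$

The proof, in Appendix D, compares the kernels coefficient by coefficient. Its main step is a lower bound on every point probability of the ReLU branching process, whose offspring variance is infinite.

No reverse inequality holds. By Theorem 5.1, for $n\ge L^{d+2}$ the ratio of the two expected leakages is at least $c_\varepsilon(n/L^{d+2})^{d/(d+3)-\varepsilon}$.

***A record's worst depth.*** Let $\delta_k$ be the distance from $S$ to its $k$-th nearest input in $D$, and put

$$\Gamma=\min_{1\le k\le n}\big(1/k+\delta_k^2\big).$$

**Theorem 6.2.** Let $\phi$ have any exponent $\alpha\in(0,1]$. If $n\ge2$ and $\langle x_i,S\rangle\ge-1/2$ for all $i$, then

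$$c\,\frac{\Gamma}{\log n}\le\sup_{L\ge1}\mathcal L_L^\phi(S;D)\le C\,\Gamma .$$

The logarithm is necessary. For infinitely many $n$, there is such a dataset with $\Gamma\ge1$ on which every kernel with $\chi\le1$ has $\mathcal L(S;D)\le C/\log n$.

Since $\Gamma$ does not involve $\phi$, changing the activation within this class lowers a record's worst-depth leakage by at most a factor $O(\log n)$. The condition on inner products holds, for example, for nonnegative pixel intensities.

## 7 Conclusions

At the edge of chaos, a nearly constant kernel guarantees minimal leakage on samples of size up to $1/h$. On noisy manifold data, the weighted total beyond that size has an order that neither depth nor activation can change. The advantage of ReLU reverses below an explicit depth. Under random labels, it is at most a constant factor on every dataset once deep networks are matched in $h$.

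***Future work.*** We do not know the largest possible ratio between the worst-depth leakages of two activations. Theorem 6.2 only bounds it by $O(\log n)$. It is also open whether a conservation law holds at finite width or under gradient training.

## A Deferred Proofs for Section 3

### A.1 Proof of Lemma 3.1

(b) The objective equals $1-2w^\top K_{DS}+w^\top(K_{DD}+\sigma^2I)w$. Its minimum is $v$, attained at $w^*=(K_{DD}+\sigma^2I)^{-1}K_{DS}$. The posterior mean is $\sum_iw_i^*y_i$, and $\sigma^2|w^*|^2\le v\le1$.

(a) The posterior given $D'$ is the posterior given $D$, reweighted by a function of $f(S)$ alone. So both have the same conditional law of $f(Q)$ given $f(S)$. By the chain rule and data processing, $\mathrm{LOOD}(Q)\le\mathrm{LOOD}(Q\cup\{S\})=\mathrm{LOOD}(\{S\})$.

Adding the record changes the variance at $S$ to $v/(1+t)$ and shifts the mean by $rt/(1+t)$. The Gaussian KL formula now gives $\Lambda$. Since $t\le\sigma^{-2}$, we have $\Lambda\asymp v^2+r^2v$. Under random signs, $\mathbb Er^2=1+|w^*|^2\in[1,1+\sigma^{-2}]$, so $\mathcal L(S;D)\asymp v$.

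(c) Put $\rho_i=\langle x_i,S\rangle$ and $H=\sum_i|\rho_i|^{2m}$. Pairing with the unit vector $S^{\otimes k}$ gives $|1-\sum_iw_i\rho_i^k|\le e_k(w)^{1/2}$. For $k\ge m$, it follows that $1\le e_k(w)^{1/2}+|w|\sqrt H$. Average over $Z$ conditioned on $Z\ge m$, and apply Jensen and Cauchy–Schwarz:

$$1\le\Big(\frac{\mathbb Ee_Z(w)}{T(m)}\Big)^{1/2}+|w|\sqrt H\le\big(\mathbb Ee_Z(w)+\sigma^2|w|^2\big)^{1/2}\Big(\frac1{T(m)}+\frac H{\sigma^2}\Big)^{1/2}.$$

Take $w=w^*$. ∎

### A.2 Proof of Proposition 3.2

*Lower bound.* Given $D$ and $S$, the mean of $r^2$ is at least $\nu$. So $\mathcal L_n\ge c\,\mathbb Ev\ge c/\mathbb E(1/v)$.

Every ball of radius $\eta$ has probability at most $C\eta^d$. Also $|\langle x,S\rangle|^{2m}\le e^{-m|x-S|^2}+e^{-m|x+S|^2}$. Hence $\mathbb E|\langle x,S\rangle|^{2m}\le Cm^{-d/2}$, and Lemma 3.1(c) gives $\mathcal L_n\ge c\min\{T(m),m^{d/2}/n\}$. The same lemma with $m=0$ gives $\mathcal L_n\ge c/n$.

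*Residuals.* The residual vector after training on all of $D'$ is $\sigma^2(K_{D'D'}+\sigma^2I)^{-1}y$, which has squared norm at most $n+1$. Its entry at $S$ is $r/(1+t)$. By exchangeability, $\mathbb Er^2\le(1+\sigma^{-2})^2$. Deterministically, $|r|\le1+\sqrt n\,|w^*|\le1+\sqrt n/\sigma$.

*Weights.* We use local polynomial weights, as in Tsybakov (2009). By compactness, there is $\eta_0>0$ such that every $S$ has a chart $\gamma$ on the ball $B(0,\eta_0)\subset\mathbb R^d$ with $\gamma(0)=S$. The derivatives of $\gamma$ of each order are bounded, and the density in the chart is bounded above and below, uniformly in $S$.

Put $\eta=\eta_0m^{-1/2}$ and $N=n\eta^d$. Write the inputs lying in $\gamma(B(0,\eta))$ as $x_i=\gamma(\eta u_i)$. Let $V(u)$ be the vector of monomials of degree less than $j$, and let

$$A=N^{-1}\sum_iV(u_i)V(u_i)^\top .$$

Given $S$, the eigenvalues of $\mathbb EA$ lie between two positive constants. By Bernstein's inequality for each entry, so do those of $A$, outside an event of probability at most $Ce^{-cN}$.

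On the good event, set $w_i=N^{-1}V(0)^\top A^{-1}V(u_i)$ for these inputs, and $w_i=0$ for the others. Then $\sum_iw_iV(u_i)=V(0)$ and $|w|^2=N^{-1}V(0)^\top A^{-1}V(0)\le C/N$. The entry of $A$ for the constant monomial shows that at most $CN$ weights are nonzero. So $\sum_i|w_i|\le C$.

*Approximation error.* For a unit vector $e$, let $\xi(s)=\gamma(se)$. For $k\ge1$,

$$\big\|\partial_s^j\,\xi(s)^{\otimes k}\big\|^2=\partial_s^j\partial_{s'}^j\langle\xi(s),\xi(s')\rangle^k\Big|_{s'=s}\le Ck^j .$$

Indeed, on the diagonal the inner product equals one and its first derivatives vanish. In Faà di Bruno's formula, only partitions of the $2j$ derivatives into blocks of size at least two survive. They have at most $j$ blocks, so each contributes at most $Ck^j$.

The weights reproduce Taylor polynomials of degree less than $j$. Hence $e_0(w)=0$ and $e_k(w)\le C(k\eta^2)^j$. Also $e_k(w)\le(1+\sum_i|w_i|)^2\le C$. By Lemma 3.1(b), $v\le C(m^{d/2}/n+\tau_j(m))$ on the good event.

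*Conclusion.* Since $\Lambda\le C(1+r^2)v$, the two residual bounds give

$$\mathcal L_n\le C\big(m^{d/2}/n+\tau_j(m)\big)+Cne^{-cN}.$$

Let $m_*=n^{2/(d+2)}$. If $m\le m_*$, then $N\ge cm_*$ and the last term is $O(1/n)$, which proves the claim. Next, $\tau_j(m_*)\le\chi/m_*\le1/m_*=m_*^{d/2}/n$. So $\mathcal L_n\le Cm_*^{d/2}/n$, which also proves the claim for $m>m_*$. The choices $m=1$ and $m=m_*$ give (2). ∎

### A.3 Proof of Lemma 3.3

Let $\psi_L(u)=1-K_L(1-u)$ and $\psi=\psi_1$. Integrating the exponent condition gives $u-\psi(u)\asymp u^{1+\alpha}$. Concavity gives $h_1u\le\psi(u)\le u$. By the mean value theorem, $\psi(u)^{-\alpha}-u^{-\alpha}\asymp1$, and so

$$\psi_L(u)^{-\alpha}-u^{-\alpha}\asymp L\qquad(0<u\le1).$$

At $u=1$, this says $h_L\asymp1/M$. For general $u$, writing $Z=Z_L$, it says

$$\mathbb E\big[Zu-1+(1-u)^Z\big]=u-\psi_L(u)\asymp u\min\{1,Lu^\alpha\}. \tag{3}$$

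The bracket lies between $0$ and $\min\{Zu,(Zu)^2\}$. It is at least $Zu/2$ when $Zu\ge2$. Taking $u=2/m$ gives

$$\mathbb E[Z;\,Z\ge m]\le CLm^{-\alpha} \tag{4}$$

for $m\ge2$. For $0<m<2$, (4) follows from $\mathbb EZ=1$.

(i) Choose $a_0$ so small that $\mathbb E[Z;Z<a_0M]\le a_0Mh_L\le1/3$. By (4), choose $a_1$ so large that $\mathbb E[Z;Z\ge a_1M]\le1/3$. Since $\mathbb EZ=1$, we get $T_L(a_0M)\ge1/(3a_1M)$.

(ii) The upper bound follows from (4) and $T_L(m)\le h_L$. For the lower bound, (4) gives

$$\mathbb E[Z^2;Z<y]\le\int_0^y\mathbb E[Z;Z\ge s]\,ds\le CLy^{1-\alpha}.$$

Apply (3) with $u=1/x$, where $x\ge M$, and split the expectation at $\epsilon x$ and $x/\epsilon$:

$$cLx^{-1-\alpha}\le CLx^{-1-\alpha}(\epsilon^{1-\alpha}+\epsilon^\alpha)+\epsilon^{-1}T_L(\epsilon x).$$

A small constant $\epsilon$ gives the lower bound for $m\ge\epsilon M$. Monotonicity gives it for smaller $m$.

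(iii) Let $\Delta_l=h_l-h_{l+1}$, with $h_0=1$. Then $\Delta_l\asymp h_l^{1+\alpha}\asymp(l+1)^{-1-1/\alpha}$. The convex function $K_{L-l}$ maps $1-h_i$ to $1-h_{i+L-l}$. Comparing its derivative with the two adjacent secants gives $\Delta_{L-1}/\Delta_{l-1}\le a_{l,L}\le\Delta_L/\Delta_l$.

(iv) We bound the factorial moments $K_L^{(j)}(1)$ by induction on $j$, starting from $K_L'(1)=1$. Apply Faà di Bruno's formula to $K_{L+1}=\kappa\circ K_L$. The one-block partition contributes $K_L^{(j)}(1)$. By induction, every other partition contributes $O((L+1)^{j-2})$. Summing over depths gives the claim. ∎

## B Deferred Proofs for Section 4

### B.1 Proof of Theorem 4.1

The claim for $n\le1/h$ follows from Proposition 3.2. The $n$-th term of the sum is $n^{2/d-1}\mathcal L_n^{1+2/d}$.

*Lower bound.* For each $i\ge0$ with $T(4^i)>0$, put $n_i=2^{id}/T(4^i)$. Then $n_i\ge1/h\ge1$ and $n_{i+1}\ge2n_i$. So the intervals $[n_i,2n_i)$ are disjoint, and each contains at least $n_i/2$ integers.

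On the $i$-th interval, Proposition 3.2 with $m=4^i$ gives $\mathcal L_n\ge cT(4^i)$. This interval therefore contributes at least

$$c\,n_i^{2/d}\,T(4^i)^{1+2/d}=c\,4^i\,T(4^i).$$

Finally, $\sum_i4^iT(4^i)=\mathbb E\sum_{4^i\le Z}4^i\ge\chi/4$.

*Upper bound.* Let $C_2$ be the constant in Proposition 3.2 for $j=2$. Define $m_n$ by $\mathcal L_n=2C_2m_n^{d/2}/n$. Up to a constant, the $n$-th term is then $m_n^{1+d/2}/n^2$. We use $\sum_{n\ge x}n^{-2}\le2/x$ twice.

The terms with $m_n<1$ sum to at most $2h\le2\chi$.

Suppose instead that $2^i\le m_n<2^{i+1}$ with $i\ge0$. Proposition 3.2 at $m=m_n$ gives $m_n^{d/2}/n\le\tau_2(m_n)\le\tau_2(2^i)$. Thus $n\ge2^{id/2}/\tau_2(2^i)$, and these terms sum to at most $C2^i\tau_2(2^i)$. Summing over $i$,

$$\sum_{i\ge0}2^i\tau_2(2^i)=\mathbb E\Big[\sum_{2^i\le Z}2^i+\sum_{2^i>Z}Z^22^{-i}\Big]\le4\chi .\qquad∎$$

### B.2 Proof of Proposition 4.2

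By the update formulas in Appendix A.1, the reverse divergence is

$$\frac12\Big[\log(1+t)-\frac t{1+t}+\frac{r^2t}{\sigma^2(1+t)^2}\Big].$$

Under the model, $r^2$ has mean $\sigma^2(1+t)$ given the inputs. Adding the two divergences gives $\mathbb E\Lambda^{\rm sym}=\mathbb Et$. It remains to show that $\mathbb Ev\to T(m)$, where $m=\lceil s\rceil$.

We have $n\,\mathbb E\langle x,S\rangle^{2m}=O(d^{s-m})\to0$. So Lemma 3.1(c) and Jensen's inequality give $\liminf\mathbb Ev\ge T(m)$.

For the upper bound, let $\Pi$ be the orthogonal projection in $L^2(\mathbb S^d)$ onto polynomials of degree less than $m$. Write $(\Pi g)(S)=\mathbb E[\omega(x)g(x)]$, where $\omega$ is its reproducing kernel at $S$. By rotation invariance, $\mathbb E\omega^2=\operatorname{rank}\Pi=O(d^{m-1})=o(n)$.

Take $w_i=\omega(x_i)/n$, and put $\Phi_k(x)=x^{\otimes k}$. A bias–variance decomposition gives

$$\mathbb Ee_k(w)\le\|((I-\Pi)\Phi_k)(S)\|^2+\mathbb E\omega^2/n.$$

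The first term vanishes for $k<m$. For every $k$ it is independent of $S$, so it equals $\|(I-\Pi)\Phi_k\|_{L^2}^2\le1$. Lemma 3.1(b) now gives $\mathbb Ev\le T(m)+(1+\sigma^2)\mathbb E\omega^2/n$. ∎

## C Deferred Proofs for Section 5

**Proof of Theorem 5.1.** For ReLU, put $F(m)=\min\{L^{-2},Lm^{-3/2}\}$. Lemma 3.3(ii) gives $T_L(m)\asymp F(m)$, and hence

$$\tau_2(m)=m^{-2}\int_0^m2s\,T_L(s)\,ds\le CF(m).$$

If $n\le L^2$, Proposition 3.2 with $m=1$ gives $\mathcal L_n\asymp1/n$. Otherwise take

$$m=\min\{(n/L^2)^{2/d},\ (nL)^{2/(d+3)}\}\ge1.$$

This solves $m^{d/2}/n=F(m)$. Both bounds in Proposition 3.2 then have order $m^{d/2}/n$, which is the stated minimum.

For a smooth activation, the lower bound follows from Lemma 3.3(i) with $m=\max\{1,a_0L\}$. For the upper bound, let $R=n/L^{1+d/2}$. If $R\le1$, use (2). If $R>1$, take $m=LR^{1/j}$. Lemma 3.3(iv) gives

$$\tau_j(m)\le C_jL^{j-1}/m^j=C_jL^{d/2}/n,$$

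while $m^{d/2}/n=R^{d/(2j)}L^{d/2}/n$. Choose $j\ge d/(2\varepsilon)$. ∎

**Proof of Corollary 5.2.** Theorem 5.1 gives $\mathcal L_n=n^{-E+o(1)}$, with

$$E_{\rm ReLU}=\min\Big\{1,\max\Big\{2\beta,\frac{3-\beta d}{d+3}\Big\}\Big\},\qquad E_\phi=\min\Big\{1,\max\Big\{\beta,1-\frac{\beta d}2\Big\}\Big\}.$$

If $\beta<2/(d+4)$, then $E_\phi=1-\beta d/2>2\beta$. Also $1-\beta d/2>(3-\beta d)/(d+3)$, because $\beta<2/(d+1)$. So $E_\phi>E_{\rm ReLU}$. If $2/(d+4)<\beta<1$, then $E_\phi<\min\{1,2\beta\}\le E_{\rm ReLU}$. ∎

## D Deferred Proofs for Section 6

Two of the proofs below use the standard decomposition of a branching process at the most recent common ancestor of its last generation. For $k\ge2$, let $b_l(k)$ be the probability that $Z_{l+1}=k$ and at least two children of the root have descendants in generation $l+1$. Then

$$\Pr(Z_L=k)=\sum_{l=0}^{L-1}a_{l+1,L}\,b_l(k). \tag{5}$$

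In the $l$-th term, the ancestor lies in generation $L-l-1$. The factor

$$a_{l+1,L}=\sum_ii\Pr(Z_{L-l-1}=i)(1-h_{l+1})^{i-1}$$

chooses it and makes the rest of its generation die out.

### D.1 Upper bound for smooth activations

**Lemma D.1.** If $\phi$ is smooth, then $\Pr(Z_N=k)\le CN^{-2}\min\{1,(N/k)^3\}$ for all $N,k\ge1$.

*Proof.* We use one published result (Kesten et al., 1966; Nagaev and Vakhtel, 2006). If a critical Galton–Watson process has positive offspring variance and all offspring moments finite, then

$$\sup_{N,k\ge1}N^2\Pr(Z_N=k)<\infty. \tag{6}$$

This covers $k\le N$, so let $k>N$.

In the event defining $b_l(k)$, some child has a positive number of descendants while the other children have at least $k/2$ in total. Take a union bound over this child, condition on the others, and apply (6). This gives

$$b_l(k)\le C(l+1)^{-2}\Pr(X_l\ge k/2),$$

where $X_l$ has generating function $\sum_iip_iK_l^{i-1}=\kappa'\circ K_l$.

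Differentiating three times and using Lemma 3.3(iv) gives $\mathbb EX_l^3\le C(l+1)^2$. By Markov's inequality, $b_l(k)\le Ck^{-3}$. Since $a_{l+1,N}\le1$, equation (5) gives $\Pr(Z_N=k)\le CNk^{-3}$. ∎

### D.2 Lower bound for ReLU

**Lemma D.2.** For ReLU, $\Pr(Z_L=k)\ge cL^{-4}\min\{1,(L^2/k)^3\}$ for all $k\ge1$ and $L\ge L_0$.

*Proof.* Here $\kappa(0)=1/\pi$ and $\kappa'(z)=1-\arccos(z)/\pi$ (Cho and Saul, 2009). Thus $p_0=1/\pi$ and $p_1=1/2$. Expanding $\kappa''(z)=\pi^{-1}(1-z^2)^{-1/2}$ gives $p_i\asymp i^{-5/2}$ for even $i\ge2$.

*Step 1: $k$ of order $L^2$.* We prove a local version of Slack's limit theorem, by Gnedenko's Fourier method.

For $|z|\le1$ with $z\ne1$, put $u_i=1-K_i(z)$. Then $\operatorname{Re}u_i\ge0$, and $u_i\ne0$ because $\Pr(Z_i=1)>0$. Let $\zeta_i=u_i^{-1/2}$, with the principal branch, so that $|\arg\zeta_i|\le\pi/4$. With $b=\sqrt2/(3\pi)$,

$$\kappa'(1-u)=1-3b\sqrt u+O(|u|^{3/2}),\qquad\psi(u)=u\big(1-2b\sqrt u+O(|u|^{3/2})\big).$$

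For large $|\zeta_i|$, it follows that

$$\zeta_{i+1}=\zeta_i+b+O(|\zeta_i|^{-1}),\qquad\kappa'(1-u_i)=(\zeta_i/\zeta_{i+1})^3\big(1+O(|\zeta_i|^{-2})\big).$$

Once $\operatorname{Re}\zeta_l$ exceeds a large absolute constant, the real part grows by at least $b/2$ at each later step. Then $\sum_{i\ge l}|\zeta_i|^{-2}=O(1/|\zeta_l|)$, and

$$\zeta_L=\zeta_l+(L-l)\big(b+O(|\zeta_l|^{-1})\big),\qquad\prod_{i=l}^{L-1}\kappa'(1-u_i)=\Big(\frac{\zeta_l}{\zeta_L}\Big)^3e^{O(1/|\zeta_l|)}. \tag{7}$$

Since $|u_l|\le2h_l\to0$, one fixed $l$ makes (7) valid for all $z$. For this $l$, the function

$$\frac{u_l}{1-z}=\sum_{k\ge0}\Pr(Z_l>k)z^k$$

is continuous and nonzero on the closed disc. Hence $|\zeta_l|\asymp|1-z|^{-1/2}$. Using $K_L'(z)=\prod_{i<L}\kappa'(1-u_i)$ and $|\kappa'|\le1$, we obtain

$$|K_L'(e^{\mathrm i\theta/L^2})|\le C(1+|\theta|^{1/2})^{-3}\qquad(|\theta|\le\pi L^2).$$

For fixed $\theta\ne0$ and large $L$, (7) also applies from $l=0$, with $\zeta_0\sim L/\sqrt{-\mathrm i\theta}$. It gives

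$$K_L'(e^{\mathrm i\theta/L^2})\longrightarrow\big(1+b\sqrt{-\mathrm i\theta}\big)^{-3}.$$

The limit is the characteristic function of $b^2U^2W$, where $U\sim\mathrm{Gamma}(3,1)$ and $W$ is an independent Lévy variable with $\mathbb Ee^{-\lambda W}=e^{-\sqrt\lambda}$. This law has a continuous density $g$, since its characteristic function is integrable. As a scale mixture of Lévy densities, $g$ is positive on $(0,\infty)$.

The coefficient of $z^{k-1}$ in $K_L'$ is $k\Pr(Z_L=k)$. Fourier inversion and dominated convergence give

$$\sup_{k\ge1}\big|L^2k\Pr(Z_L=k)-g((k-1)/L^2)\big|\to0.$$

So for each fixed $B$ and all large $L$, we have $\Pr(Z_L=k)\ge c_BL^{-4}$ whenever $L^2\le k\le BL^2$.

*Step 2: small $k$.* Require that exactly one individual of generation $L-l$ has descendants in generation $L$. By Lemma 3.3(iii),

$$\Pr(Z_L=k)\ge a_{l,L}\Pr(Z_l=k)\ge c\,(l/L)^3\Pr(Z_l=k).$$

If $k\le L^2$ exceeds a large constant, take $l=\lfloor\sqrt k\rfloor$. Step 1 with $B=4$ bounds the right side below by $cL^{-3}l^{-1}\ge cL^{-4}$.

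For the finitely many remaining $k$, take $l=2$. Here $\Pr(Z_2=k)>0$: the root may have $2k$ children, of which $k$ have one child and the rest have none. Thus, for each fixed $B$ and all large $L$,

$$\Pr(Z_L=k)\ge c_BL^{-4}\qquad(1\le k\le BL^2). \tag{8}$$

*Step 3: large $k$.* Fix $l\in[L/2,L)$. Let $Y$ have the law of $Z_l$ given $Z_l>0$. Let $R_j$ be a sum of $j$ independent copies of $Y$, with $R_0=0$. Then

$$b_l(k)=\sum_{j\ge2}\pi_j\Pr(R_j=k),\qquad\pi_j=\sum_ip_i\Pr\big(\mathrm{Bin}(i,h_l)=j\big).$$

For large $L$, at least $1/(4h_l)$ even integers $i$ satisfy $\lfloor(i+1)h_l\rfloor=j$. For each of them, $j$ is a mode of the binomial law, whose variance is at most $j+1$. By Chebyshev's inequality, the mode has probability at least $c/\sqrt j$. Also $p_i\ge c(h_l/j)^{5/2}$. Therefore

$$\pi_j\ge c\,h_l^{3/2}j^{-3}\ge cL^{-3}j^{-3}. \tag{9}$$

Lemma 3.3(ii) gives $\Pr(Y\ge l^2)\ge c$ and $\Pr(Y\ge y)\le C(l^2/y)^{3/2}$. By the first bound, the expected number of $R_j$ in any half-open interval of length $l^2$ is at most $C$.

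Let $J$ be the last index with $R_J<k$. Split the possible values of $R_J$ into intervals of length $l^2$. For an integer $B\ge1$, this gives

$$\Pr(k-R_J>Bl^2)=\sum_{s<k-Bl^2}\sum_{j\ge0}\Pr(R_j=s)\Pr(Y\ge k-s)\le C\sum_{i\ge B}i^{-3/2}.$$

Fix an absolute constant $B$ making this at most $1/4$, and let $k>BL^2$.

We have $\mathbb E(J+1)\le Ck/L^2$. So $J+1\le j_*:=4Ck/L^2$ with probability at least $3/4$. Moreover, $k-R_J\le Bl^2$ forces $J\ge1$. Hence

$$\sum_{1\le j\le j_*-1}\Pr(1\le k-R_j\le Bl^2)\ge\tfrac12.$$

By (8), $Y$ takes each integer value in $[1,Bl^2]$ with probability at least $cL^{-2}$. Adding one more step therefore gives $\sum_{2\le j\le j_*}\Pr(R_j=k)\ge cL^{-2}$. With (9),

$$b_l(k)\ge cL^{-5}(L^2/k)^3.$$

Finally, $a_{l+1,L}\ge c$ for these $l$, by Lemma 3.3(iii). Summing (5) over $l\in[L/2,L)$ proves the lemma for $k>BL^2$. Inequality (8) covers the remaining $k$. ∎

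### D.3 Proof of Theorem 6.1

For $k\ge1$, combine Lemma D.2 with Lemma D.1 at $N=L^2$. For $k=0$, use $\Pr(Z_L^{\rm ReLU}=0)\ge1/\pi$.

We may take $c\le1$. For every $w$, the ReLU objective in Lemma 3.1(b) is then at least $c$ times the objective for $\phi$. Minimizing over $w$ compares the variances, and Lemma 3.1(a) compares the leakages. ∎

### D.4 Proof of Theorem 6.2

*Upper bound.* For unit vectors, $\|S^{\otimes j}-x^{\otimes j}\|^2=2(1-\langle x,S\rangle^j)\le j|x-S|^2$. Put weight $1/k$ on each of the $k$ nearest inputs. By convexity $e_j(w)\le j\delta_k^2$, so $v\le\delta_k^2+\sigma^2/k$. Minimize over $k$.

*Lower bound.* The assumption gives $\delta_1^2\le3$, so $\Gamma\le4$. By the definition of $\Gamma$, fewer than $2/\Gamma$ inputs satisfy $|x_i-S|^2<\Gamma/2$. Every other input has

$$|\langle x_i,S\rangle|\le\max\{1-\Gamma/4,\ 1/2\}\le1-\Gamma/8.$$

With $m=4\Gamma^{-1}\log n\ge\log2$, it follows that $\sum_i|\langle x_i,S\rangle|^{2m}\le2/\Gamma+1\le Cm$.

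Let $L$ be the least positive integer with $a_0L^{1/\alpha}\ge m$. Then $L^{1/\alpha}\le Cm$, and Lemma 3.3(i) gives $T_L(m)\ge c/m$. By Lemma 3.1(c), $v\ge c/m$, which has order $\Gamma/\log n$.

*The example.* The construction is a form of Richardson extrapolation. Fix an integer $J\ge1$ and let $N=J\,81^J$. For each $j=J,\dots,2J$, take $N$ inputs of the form

$$\rho_jS+(1-\rho_j^2)^{1/2}e,\qquad\rho_j=2^{-j/J}.$$

Each input has its own vector $e$, and these vectors are orthonormal and orthogonal to $S$. All inputs are at distance at least one from $S$, so $\Gamma\ge1$. Also $n=(J+1)N$, so $\log n\asymp J$.

Define the polynomial

$$P(z)=\sum_{i=J}^{2J}\binom{2J}iz^i(1-z)^{2J-i}=\sum_{j=J}^{2J}P_jz^j.$$

Then $\sum_j|P_j|\le9^J$. For $z\in[0,1]$, Markov's inequality gives

$$1-P(z)=\Pr\big(\mathrm{Bin}(2J,1-z)>J\big)\le\min\{1,\,2(1-z)\}.$$

Give weight $P_j/N$ to each input in group $j$, so that $|w|^2\le81^J/N=1/J$. The vectors $x_i^{\otimes k}-\langle x_i,S\rangle^kS^{\otimes k}$ have norm at most one. They are orthogonal to each other and to $S^{\otimes k}$. Therefore

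$$e_k(w)\le\big(1-P(2^{-k/J})\big)^2+|w|^2\le\frac{2k+1}J.$$

Lemma 3.1(b) gives $v\le(2\chi+1+\sigma^2)/J\le C/\log n$ for every kernel with $\chi\le1$. Lemma 3.1(a) converts all three bounds on $v$ into bounds on $\mathcal L(S;D)$. ∎
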